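\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}

\title{A short proof of ergodicity for threshold strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The gains of a threshold strategy are determined by the way the price crosses two fixed levels.
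Lovas and R\'asonyi proved that these crossings converge in law at a geometric rate and obey a law
of large numbers. Their price increments are time-homogeneous Markovian martingale differences,
bounded from above, whose transition laws all dominate a fixed multiple of a uniform law around zero.

We give a short proof of this theorem, in which the central estimate comes from translating
one box. The proof does not need their square-integrability hypothesis. It gives an explicit rate
that does not depend on the thresholds, and it covers their theorem on overshoots as a special case.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trader who buys below one level and sells above another earns the distance between the levels,
plus the amounts by which the price jumps over them. To evaluate such a rule in the long run,
one needs to know that these jumps, and the holding times, settle down to a limiting law.

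Lovas and R\'asonyi \cite[Theorem 2.6]{lr} proved this for random walks whose increments are
square-integrable Markovian martingale differences, are bounded from above and satisfy a minorization
condition.\footnote{Numbering and comparisons refer to the arXiv version of \cite{lr} dated July 2022.}
They verify Doeblin's condition for the chain of crossings by following the walk through an
entire cycle: down across the lower level, then up across the upper one. This involves the densities of
sums of uniform variables, a four-dimensional change of variables, and summation over the lengths of
the two legs and of a run of uniform steps. We know of no other proof.

We also verify Doeblin's condition, and we keep two ingredients of \cite{lr}: each cycle after the first
starts within a bounded distance of the upper level, and a run of uniform steps has positive probability.
Our observation is that there is no need to follow the walk to either crossing. A fixed number of
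steps, all taken above the upper level, can erase the starting point, and the Markov property then
takes care of the rest of the cycle. The whole computation is the display \eqref{eq:key} below.
Shifting increments to absorb a difference of starting points is a familiar device in the coupling of
random walks, see \cite[Chapter 3]{thorisson}; our contribution is to use it at this place.

We use no lemma of \cite{lr}. Apart from the Markov property, we rely on two textbook facts,
stated where they are needed: centred i.i.d.\ random walks oscillate, and Doeblin's condition implies
ergodicity. The second fact is also the last step in \cite{lr}.

Section \ref{sec:crossings} sets up the model, shows that the crossing times are finite and states the
theorem. Sections \ref{sec:trading} and \ref{sec:overshoots} record its consequences for trading and for
overshoots. The theorem is proved in Section \ref{sec:proof}, which can be read right after
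Section \ref{sec:crossings}. Section \ref{sec:con} comments on the hypotheses.

\section{Ergodicity of level crossings}\label{sec:crossings}

Fix $M>0$ and put $\X:=(-\infty,M]$. Throughout, $(X_n)_{n\ge0}$ is a time-homogeneous Markov chain
on $\X$ with kernel $P$ and an arbitrary initial law, $S_0$ is a real random variable independent of
this chain, and
\[
S_n:=S_0+X_1+\dots+X_n.
\]
The following two assumptions are those of \cite{lr}.

\begin{assumption}\label{as:minor}
For some $\alpha,h>0$, every $x\in\X$ and every Borel set $A\subset\X$ satisfy
\[
P(x,A)\ge\frac{\alpha}{2h}\,\mathrm{Leb}(A\cap[-h,h]).
\]
\end{assumption}

\begin{assumption}\label{as:mean}
Each of the laws $P(x,\cdot)$, $x\in\X$, has a finite first moment and mean zero.
\end{assumption}

We always take $h\le M$. This is no restriction, since otherwise $(\alpha,h)$ can be replaced by
$(\alpha M/h,M)$. Assumption \ref{as:minor} then reads $P(x,\cdot)\ge\alpha\ell$, where $\ell$ is the
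uniform law on $[-h,h]$, and $\alpha\le1$.

The next lemma ensures that the crossings take place. It uses the regeneration method of Athreya and Ney
\cite{an} and Nummelin \cite{nummelin}, together with the following classical fact
\cite[Section XII.2]{feller}: \emph{if $Y_1,Y_2,\dots$ are i.i.d., integrable, centred and not a.s.\ zero,
then their partial sums are a.s.\ unbounded from above and from below.}

\begin{lemma}\label{lem:osc}
Under Assumptions \ref{as:minor} and \ref{as:mean}, the sequence $(S_n)$ is a.s.\ unbounded from above
and from below. Moreover, for each $c\in\R$, a.s.\ $S_n=c$ for only finitely many $n$.
\end{lemma}

\begin{proof}
Write $P(x,\cdot)=\alpha\ell+(1-\alpha)q(x,\cdot)$ with a probability kernel $q$, taking
$q(x,\cdot)=\ell$ if $\alpha=1$. The claims concern only the law of $(S_n)$, so we may generate the chain
with i.i.d.\ coins, independent of $(X_0,S_0)$, that show heads with probability $\alpha$. We draw $X_n$
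afresh from $\ell$ if the $n$th coin shows heads, and from $q(X_{n-1},\cdot)$ otherwise.
All these laws are centred and carried by $(-\infty,M]$. As $|y|=2y^+-y$, their first absolute moments are at
most $2M$. Hence
\begin{equation}\label{eq:coins}
\E\big[\,|X_n|\,\big|\,\text{all coins}\big]\le 2M,\qquad
\E\big[X_n\,\big|\,\text{all coins}\big]=0,\qquad n\ge1.
\end{equation}

Let $\rho_1<\rho_2<\dots$ be the times of heads. At each of them the chain restarts from $\ell$,
so the sums $Y_j:=X_{\rho_j}+\dots+X_{\rho_{j+1}-1}$ are i.i.d. By \eqref{eq:coins},
$\E|Y_1|\le 2M\,\E[\rho_2-\rho_1]=2M/\alpha$ and $\E Y_1=0$. Given $\rho_2=\rho_1+1$, the law of $Y_1$ is
$\ell$, so $Y_1$ is not a.s.\ zero. Thus $S_{\rho_{j+1}-1}=S_{\rho_1-1}+Y_1+\dots+Y_j$ is a.s.\
unbounded in both directions.

For the second claim, condition on the coins and choose $r$ such that coins $r$ and $r+1$ both show heads.
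Then $X_r$ has law $\ell$ and is independent of $S_0$ and all the other increments. So $S_n=c$ has
conditional probability zero for every $n\ge r$.
\end{proof}

Fix thresholds $\lo\le\hi$. Starting from $L_0:=0$, define for $n\ge1$
\[
T_n:=\min\{j>L_{n-1}:\ S_j<\lo\},\qquad L_n:=\min\{j>T_n:\ S_j>\hi\}.
\]
These times are a.s.\ finite by Lemma \ref{lem:osc}. The $n$th cycle is summarized by
\[
U_n:=(X_{T_n},S_{T_n},X_{L_n},S_{L_n},L_n-T_n).
\]
Since $S_{L_n-1}\le\hi<S_{L_n}$ and $X_{L_n}\le M$, every $U_n$ lies in
\[
\V:=\X\times(-\infty,\lo)\times(0,M]\times(\hi,\hi+M]\times\{1,2,\dots\}.
\]
The state space used in \cite{lr} is the subset $\U:=\{u\in\V:\ u_1<0,\ u_4<\hi+M\}$. Finally, set
\[
k:=\lceil M/h\rceil,\qquad \eps:=(\alpha/2)^{k+1}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:minor} and \ref{as:mean} hold. Then $(U_n)_{n\ge1}$ is a time-homogeneous Markov
chain on $\V$, and there is a probability $\upsilon$ on $\V$, not depending on the laws of $X_0$ and $S_0$,
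such that
\begin{equation}\label{eq:rate}
|\P(U_n\in B)-\upsilon(B)|\le(1-\eps)^{n-1}
\end{equation}
for all $n\ge1$ and all Borel sets $B\subset\V$. For every bounded measurable $\phi:\V\to\R$,
\begin{equation}\label{eq:lln}
\lim_{n\to\infty}\frac1n\sum_{j=1}^n\phi(U_j)=\int\phi\,\dint\upsilon\qquad\text{a.s.}
\end{equation}
Moreover, a.s.\ $U_n\in\U$ for all large $n$, and $\upsilon(\U)=1$.
\end{theorem}

The proof is in Section \ref{sec:proof}. The statement contains Theorem 2.6 of \cite{lr}, which assumes in
addition that $\lo<0<\hi$ and $\E X_n^2<\infty$ for all $n\ge1$. A function $\phi$ given only on $\U$ can be
extended by zero, which affects only finitely many terms in \eqref{eq:lln}.

\begin{remark}
For increments in $[-M,\infty)$ satisfying the same two assumptions, apply Theorem \ref{thm:main} to
$(-S_n)$ with the thresholds $-\hi\le-\lo$. This gives the mirrored result, Theorem 2.7 of \cite{lr}.
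\end{remark}

\section{Gains from threshold strategies}\label{sec:trading}

In the trading model of \cite[Section 3]{lr} the price at time $t$ is $\mu t+S_t$. One unit is bought
at $T_n$ and sold at $L_n$, so the $n$th trade gains
\[
G_n:=S_{L_n}-S_{T_n}+\mu(L_n-T_n).
\]
Let Assumptions \ref{as:minor} and \ref{as:mean} hold and let $\mu\ge0$, so that $G_n>0$. Take a
non-decreasing utility function $w:\R\to\R$ that is bounded from above, and a bounded penalty $p\ge0$ on holding
times. The reward $R_n:=w(G_n)-p(L_n-T_n)$ is a function of $U_n$ with values in an interval of length
$D:=\sup w-w(0)+\sup p$. By Theorem \ref{thm:main}, the average reward converges a.s.\ to a constant
$J(\lo,\hi)$, and
\[
|\E R_n-J(\lo,\hi)|\le D(1-\eps)^{n-1}.
\]
The convergence was obtained in \cite{lr}. The error bound adds that it holds, in expectation, uniformly
over all pairs of thresholds. Here $n$ counts completed trades, not calendar time.

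\section{Ergodicity of overshoots}\label{sec:overshoots}

For $\lo=\hi=0$, the variables $O_n:=S_{L_n}$ are the successive overshoots over zero.
Mijatovi\'c and Vysotsky \cite{mv} studied them, with a non-strict inequality at the up-crossings, for centred
i.i.d.\ increments. They identified the invariant law and proved convergence in total variation for
arithmetic or spread-out increments, which need not be bounded. For the present Markovian model,
convergence is Theorem 4.1 of \cite{lr}, proved there by a second computation. Since
Theorem \ref{thm:main} allows equal thresholds, it suffices to take the fourth coordinate of $U_n$.

\begin{corollary}
Under Assumptions \ref{as:minor} and \ref{as:mean}, there is a probability $\upsilon_O$ on $(0,M]$ such that
$|\P(O_n\in A)-\upsilon_O(A)|\le(1-\eps)^{n-1}$ for all $n\ge1$ and all Borel sets $A$. For bounded
measurable $\phi$, the averages $\frac1n\sum_{j=1}^n\phi(O_j)$ converge a.s.\ to
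$\int\phi\,\dint\upsilon_O$.\hfill$\Box$
\end{corollary}

\section{Proof of the main theorem}\label{sec:proof}

We use Doeblin's theorem in the following form, see \cite[Theorems 16.0.2, 16.2.4 and 17.0.1]{mt}.
\emph{Let $Q$ be a Markov kernel on a Borel subset of $\R^d$. Suppose that $Q(u,\cdot)\ge\eps\nu$ for all $u$,
where $\nu$ is a probability and $0<\eps<1$. Then $Q$ has a unique invariant probability $\upsilon$, and every
chain $(U_n)_{n\ge1}$ with kernel $Q$ satisfies \eqref{eq:rate} and \eqref{eq:lln}, whatever its initial law.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The pair $(X_n,S_n)$ is a time-homogeneous Markov chain. Let $(\F_n)$ be its natural filtration and
$\P_{x,s}$ its law when started from $(x,s)$. By Lemma \ref{lem:osc},
\[
K(x,s;B):=\P_{x,s}(U_1\in B)
\]
is a probability kernel from $\X\times\R$ to $\V$. The vector $U_{n+1}$ is the vector $U_1$ of the path
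restarted at time $L_n$, so the strong Markov property gives
\[
\P(U_{n+1}\in B\mid\F_{L_n})=K(X_{L_n},S_{L_n};B).
\]
Thus $(U_n)$ is a Markov chain with kernel $Q(u,B)=K(u_3,u_4;B)$.

To check Doeblin's condition, fix $x\in\X$ and $s\in(\hi,\hi+M]$, and put
\[
a:=\frac{s-\hi}{k}\in(0,h],\qquad C:=[-a,h-a]^k\times[0,h]\subset[-h,h]^{k+1}.
\]
By Assumption \ref{as:minor}, applied $k+1$ times, the law of $(X_1,\dots,X_{k+1})$ under $\P_{x,s}$
dominates $(\alpha/(2h))^{k+1}$ times Lebesgue measure on $C$. If this vector lies in $C$, then
$S_j\ge s-ka=\hi\ge\lo$ for all $j\le k+1$, so $T_1>k+1$. Restarting the path at time $k+1$ then
lowers both $T_1$ and $L_1$ by $k+1$ and leaves $U_1$ unchanged. We apply the Markov property at time $k+1$,
and then substitute $z=y+(a,\dots,a,0)$:
\begin{equation}\label{eq:key}
\begin{aligned}
K(x,s;B)&\ge\Big(\frac{\alpha}{2h}\Big)^{k+1}\int_{C}K\big(y_{k+1},\,s+y_1+\dots+y_{k+1};B\big)\,\dint y\\
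&=\Big(\frac{\alpha}{2h}\Big)^{k+1}\int_{[0,h]^{k+1}}K\big(z_{k+1},\,\hi+z_1+\dots+z_{k+1};B\big)\,\dint z.
\end{aligned}
\end{equation}
The last expression does not depend on $(x,s)$. As a function of $B$, it is a measure of total mass
$(\alpha/2)^{k+1}=\eps$. Hence Doeblin's theorem applies to $Q$ and gives \eqref{eq:rate} and \eqref{eq:lln}.

Finally, for $n\ge2$ we have $S_{T_n-1}\ge\lo>S_{T_n}$, so $X_{T_n}<0$. By Lemma \ref{lem:osc},
a.s.\ $S_{L_n}=\hi+M$ for only finitely many $n$. So a.s.\ $U_n\in\U$ for all large $n$, and
\eqref{eq:lln}, applied to the indicator of $\U$, gives $\upsilon(\U)=1$.
\end{proof}

\section{Concluding remarks}\label{sec:con}

The zero-mean assumption was used only in Lemma \ref{lem:osc}. Lemma 2.5 of \cite{lr} instead deduces
the finiteness of the crossing times from the divergence of the conditional quadratic variation of a
square-integrable martingale. We used regeneration because that property alone does not suffice.
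For example, take $h=M=1$ and independent $X_n$, $n\ge1$, with laws
\[
\tfrac12\ell+\tfrac12\big((1-n^{-2})\delta_1+n^{-2}\delta_{1-n^2}\big).
\]
These laws are centred, are carried by $(-\infty,1]$ and have finite variances of at least $1/6$.
By the Borel--Cantelli lemma, the sequence can be coupled to agree eventually with an i.i.d.\ sequence of law
$\frac12\ell+\frac12\delta_1$. Hence $S_n/n\to1/2$ a.s., and only finitely many crossings occur.
So time-homogeneity cannot simply be dropped. With it, the conclusion of that lemma holds,
as Lemma \ref{lem:osc} shows.

The upper bound $M$ was used twice: it makes the sums $Y_j$ integrable, and it lets one value of $k$
serve for all cycles. Whether this bound can be removed, as asked in \cite[Section 6]{lr}, is not
settled here.

\end{document}
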